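# THE DETERMINISTIC COMPLEXITY OF EXPONENTIALLY ILL-POSED PROBLEMS UNDER THE TANGENTIAL CONE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact Newton regularization `REGINN` restarts its inner iteration in every Newton step. We ask how much work could be saved by any other deterministic method. Consider nonlinear operators on a ball in Hilbert space whose derivatives have singular values at most $\exp(-aj^{1/p})$, $p\ge1$. Count the evaluations of the operator, and the products with its derivative and the adjoint, needed to satisfy the discrepancy principle at noise level $\delta$. With $L=\log(1/\delta)$, the optimal worst-case count is of order $L^p$ under the usual factorization of the derivative, as it is for linear problems. We prove that it is of order $L^{p+1/2}$ under the tangential cone condition, for every cone constant $\omega\in\,]0,1[$ and every discrepancy constant $R>(1+\omega)/(1-\omega)$. The lower bound holds for all deterministic algorithms and is attained by a Newton-type method with memory. `REGINN` with conjugate gradients needs at least a multiple of $L^{p+1}$ inner steps in the worst case, for every deterministic choice of its tolerances.

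**Key words.** nonlinear ill-posed problems, inexact Newton iteration, conjugate gradients, tangential cone condition, complexity

**AMS subject classifications.** 65J20, 65J22, 65Y20

## 1. Introduction

We want to know how much work it takes to solve a nonlinear ill-posed problem

$$F(x)=y^\delta,\qquad \|y^\delta-F(x^+)\|\le\delta, \tag{1.1}$$

where $F$ acts between Hilbert spaces $X$ and $Y$. We normalize the initial guess to $x_0=0$ and the domain of $F$ to the open unit ball $\mathcal B$, and we assume $\|x^+\|\le1/2$. The task is to find $x\in\mathcal B$ satisfying the discrepancy principle

$$\|F(x)-y^\delta\|\le R\,\delta. \tag{1.2}$$

In large applications the work is dominated by the forward solver. We therefore count *calls*

$$(x,h,g)\ \longmapsto\ \big(F(x),\,F'(x)h,\,F'(x)^*g\big),\qquad x\in\mathcal B,\ h\in X,\ g\in Y.$$

Rieder's algorithm `REGINN` [14] computes $x_{n+1}=x_n+s_n$ by applying an inner iteration, started at zero, to $F'(x_n)s=y^\delta-F(x_n)$. The correction $s_n$ is the first inner iterate whose relative residual is below a tolerance $\mu_n\in\,]0,1]$. We speak of cg-`REGINN` if the inner iteration is the conjugate gradient method for the normal equation, a variant also studied by Hanke [4]. In [15] Rieder proved convergence rates for it under the factorization

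$$F'(v)=Q(v,w)F'(w),\qquad \|I-Q(v,w)\|\le C_Q\|v-w\|. \tag{1.3}$$

On small balls, (1.3) implies the tangential cone condition of Hanke, Neubauer, and Scherzer [5],

$$\|F(v)-F(w)-F'(w)(v-w)\|\le\omega\,\|F(v)-F(w)\|. \tag{1.4}$$

Two remarks in [15] prompt our question. First, the speed of cg-`REGINN` is explained there by the optimality of conjugate gradients within one Newton step. Second, the removal of (1.3) is named as the most urgent task. Lechleiter and Rieder [11] have since shown that convergence survives under (1.4) with small $\omega$. Does the removal of (1.3) have a price in *work*, and is cg-`REGINN` optimal over the whole run?

We answer both questions for exponentially ill-posed problems, where the singular values satisfy

$$\sigma_j(F'(x))\le\exp(-a\,j^{1/p}),\qquad j\in\mathbb N,\ x\in\mathcal B, \tag{1.5}$$

with $a>0$ and $p\ge1$. Let $0<\omega<1$, $R>(1+\omega)/(1-\omega)$, and $L:=\log(1/\delta)$. As $\delta\to0$, the worst-case number of calls needed for (1.2) has the following order.

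| Assumptions | Method | Calls | Theorem |
|---|---|---|---|
| (1.3), (1.4), (1.5) | best deterministic algorithm | $L^{p}$ | 3.2 |
| (1.4), (1.5) | best deterministic algorithm | $L^{p+1/2}$ | 4.4, 5.3 |
| (1.4), (1.5) | cg-`REGINN`, any deterministic tolerance rule | at least $L^{p+1}$ | 6.1 |

The second row is our main result. Under (1.4) alone a factor $\sqrt L$ is unavoidable, whatever preconditioning, recycling, or quasi-Newton updating is used. This factor is polynomial in the reconstruction error. Indeed, under a logarithmic source condition of order $\kappa$, the natural kind for such problems [6], and for sufficiently accurate data, an error $\varepsilon$ costs of order $\varepsilon^{-(p+1/2)/\kappa}$ calls (Corollary 5.4).

For linear problems, iteration counts for conjugate gradients can be found in [3, Chapter 7]. Lower bounds are due to Nemirovsky [13], whose technique of choosing a chain of vectors orthogonal to the queries we adopt; see [2] for randomized algorithms. Yudin and Gasnikov [17] prove sharp bounds for nonlinear systems, but count complete linearizations and consider other problem classes.

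Closest to our upper bound are the preconditioned Newton methods of Hohage [7] and Hohage and Langer [8]. Langer [10] proved that such preconditioning reduces the complexity of the iteratively regularized Gauss–Newton method for exponentially ill-posed problems. We take from this work the idea of rebuilding the preconditioner about $\sqrt N$ times in $N$ Newton steps, which already suggests the exponent $p+1/2$. To our knowledge it has not been shown that this exponent can be attained under (1.4) alone, nor that (1.4) forces more work than linear problems do.

The paper is organized as follows. Section 2 reduces (1.2) to a sequence of linear systems. Section 3 treats frozen derivatives and settles the case (1.3). The upper and lower bounds under (1.4) are proved in sections 4 and 5, and section 6 deals with cg-`REGINN`. Concluding remarks follow in section 7. Two technical proofs are placed in the appendices.

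## 2. General assumptions and termination of the outer iteration

Throughout, $X$ and $Y$ are real, separable, and infinite-dimensional, and $\omega,R,a,p$ are fixed as above. Let $\mathcal F$ be the class of continuously Fréchet differentiable $F:\mathcal B\to Y$ satisfying (1.4) and (1.5) on $\mathcal B$.

An *algorithm* knows $y^\delta$, $\delta$, and the parameters of the class. It chooses its calls and its output as arbitrary deterministic functions of the previous answers. Its *cost* on a class is the supremum of the number of calls over all problems (1.1) with $F$ in that class. The cost is infinite if the algorithm fails on one of them.

Constants, including those hidden in $\lesssim$, $\asymp$, and $\mathrm O(\cdot)$, depend only on $\omega,R,a,p$ and, where they occur, on $C_Q$ and $\kappa$. We always take $\delta$ below a threshold depending on the same quantities. Inequalities between self-adjoint operators refer to quadratic forms, and $P_M$ is the orthogonal projection onto $M$. We set $A=F'(x^+)$ and $G_t=A^*A+t^2I$.

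From (1.4) we have

$$(1-\omega)\|F(v)-F(w)\|\le\|F'(w)(v-w)\|\le(1+\omega)\|F(v)-F(w)\|. \tag{2.1}$$

This yields a substitute for (1.3), similar in form to a condition used in [1].

**LEMMA 2.1.** *Let $F\in\mathcal F$ and $\|v\|,\|w\|\le3/4$. Then, for all $h\in X$,*

$$\|F'(v)h\|\le\frac{1+\omega}{1-\omega}\Big(\|F'(w)h\|+10\,\|F(v)-F(w)\|\,\|h\|\Big).$$

*Proof.* By homogeneity let $\|h\|=1/5$, so that $v+h\in\mathcal B$. Put $\Delta=\|F(v)-F(w)\|$. By (2.1),

$$\|F'(v)h\|\le(1+\omega)\big(\|F(v+h)-F(w)\|+\Delta\big)$$

and $(1-\omega)\|F(v+h)-F(w)\|\le\|F'(w)h\|+(1+\omega)\Delta$. Combine the two estimates. □

Let $t_n=2^{N-n}R\delta$, where $N\asymp L$ is the least integer for which $t_0\ge1$. We will construct iterates with

$$\|x_n\|\le3/4,\qquad \|F(x_n)-y^\delta\|\le t_n,\qquad n=0,\dots,N. \tag{2.2}$$

The guess $x_0=0$ qualifies, and $x_N$ satisfies (1.2). Set

$$A_n=F'(x_n),\qquad H_n=A_n^*A_n+t_n^2I,\qquad \langle h,k\rangle_n=\langle H_nh,k\rangle.$$

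The associated norm is $\|\cdot\|_n$, and its dual is $\|g\|_{n,*}=\langle H_n^{-1}g,g\rangle^{1/2}$. Lemma 2.1 and (2.2) give

$$H_n\asymp G_{t_n}. \tag{2.3}$$

The passage from $x_n$ to $x_{n+1}$ is shown in Figure 2.1. It is a relaxation method in the spirit of [12], whose corrections are damped Levenberg–Marquardt steps or steps back towards the ball.

```
z := x_n;
while  ‖z‖ > 3/4  or else  ‖F(z) − y^δ‖ > t_{n+1}  do
{   if ‖z‖ > 3/4  then  g := t_n z/‖z‖
    else  { r := F(z) − y^δ;  g := F'(z)* r/‖r‖ };
    find h with  ‖h − H_n^{-1} g‖_n ≤ η;          (inner iteration)
    z := z − η t_n h;
}
x_{n+1} := z;
```

FIG. 2.1. *One outer step. The operator is evaluated only where $\|z\|\le3/4$.*

**LEMMA 2.2.** *There are constants $\eta\in\,]0,1]$ and $C_1\ge1$ such that, if $x_n$ satisfies (2.2) and $n<N$, the `while`-loop ends after $\mathrm O(1)$ passes and every $g$ it generates satisfies $\|g\|_{n,*}\le C_1$.*

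*Proof.* Write $e=z-x^+$. Initially $\|A_ne\|\le4t_n$ by (2.1), and $\|e\|\le5/4$. Hence $\|e\|_n\le5t_n$. Consider any pass that starts with this bound.

If $\|z\|>3/4$, then $\langle g,e\rangle\ge t_n/4$ and $\|g\|_{n,*}\le1$. Otherwise $\|r\|>t_{n+1}\ge R\delta$, and (1.4) gives $\|F'(z)e-r\|\le\omega\|r\|+(1+\omega)\delta$. Thus

$$\langle g,e\rangle\ge\big(1-\omega-(1+\omega)/R\big)\,t_n/2.$$

Moreover, $\|F(z)-F(x^+)\|\lesssim\|Ae\|\lesssim t_n$. By Lemma 2.1 and (2.3), $\|F'(z)f\|\lesssim\|f\|_n$ for all $f$, so $\|g\|_{n,*}\lesssim1$.

In both cases $\langle g,e\rangle\ge c_1t_n$ and $\|g\|_{n,*}\le C_1$, with positive constants independent of $\eta$. For small $\eta$,

$$\|e-\eta t_nh\|_n^2\le\|e\|_n^2-2\eta(c_1-5\eta)t_n^2+\eta^2(C_1+\eta)^2t_n^2\le\|e\|_n^2-\eta c_1t_n^2.$$

So the bound on $\|e\|_n$ persists, and there are at most $25/(\eta c_1)$ passes. □

It remains to solve $\mathrm O(L)$ linear systems to fixed accuracy.

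## 3. Frozen derivatives: Preliminaries

Finitely many calls cannot reveal all large singular values of an operator on an infinite-dimensional space. The next lemma, proved in Appendix A, lets us work as if they did. A *request* consists of a vector $f\in X$ and a bounded Borel function $\varphi$ on $[0,\infty[$.

**LEMMA 3.1.** *Let $T=F'(x)$ with $F\in\mathcal F$ and $x\in\mathcal B$ fixed. There is a procedure that answers any $J\le1/\delta$ successive, adaptively chosen requests with $\mathrm O(J+L^p)$ calls in total and has the following property. There is one operator $B\ge0$ with $\|B-T^*T\|\le\delta^3$ such that every request $(f,\varphi)$ is answered by $\varphi(B)f$.*

We call $B$ a *surrogate* at $x$. It depends on the sequence of requests. This does no harm, since our estimates hold for every operator with the stated properties.

Under (1.3) one surrogate suffices.

**THEOREM 3.2.** *On the class of all $F\in\mathcal F$ satisfying (1.3) on $\mathcal B$ with a given $C_Q$, the least cost of achieving (1.2) is $\asymp L^p$.*

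*Proof.* Let $B$ be a surrogate at $0$. By (1.3), $A_n^*A_n\asymp A_0^*A_0$, hence $H_n\asymp B+t_n^2I$. A fixed number of damped Richardson steps with this preconditioner solves each system in Figure 2.1. The cost is $\mathrm O(L+L^p)$.

The lower bound is the argument of [13]. Let $M+1=\lfloor(L/4a)^p\rfloor$. For orthonormal $e_0,\dots,e_M$ in $X=Y$ set $e_{M+1}=0$, $\alpha=\frac12(M+1)^{-1/2}$, and

$$F(x)=\sqrt\delta\sum_{t=0}^M\langle x,e_t\rangle(e_t-e_{t+1}),\qquad x^+=\alpha\sum_{t=0}^Me_t,\qquad y^\delta=\sqrt\delta\,\alpha e_0.$$

If $e_t,\dots,e_M$ are orthogonal to the arguments of the $t$th call, its answer involves only $e_0,\dots,e_t$. So the vectors can be chosen as the calls arrive. After fewer than $M$ calls we may also take $e_M$ orthogonal to the output $x$. Testing with $\sum e_t$ gives $\|F(x)-y^\delta\|\ge\sqrt\delta/(2M+2)>R\delta$. □

## 4. An inner iteration with memory

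Put $\ell=\lceil\sqrt L\,\rceil$ and divide the outer steps into *blocks* of $\ell$ consecutive steps (the last may be shorter). At the start of a block we discard everything except the current iterate and open a new surrogate there.

An *operation* is a call or a request. For the analysis we abort the run after $2^\ell$ requests. We will see that this never happens.

### 4.1. The search space

Fix a block with first index $\bar n$, let $\bar t=t_{\bar n}$, and let $B$ be its surrogate. By (2.3), $B+\bar t^{\,2}I\asymp G_{\bar t}$. Let $U$ be the spectral subspace of $B$ for $]\Theta^2\bar t^{\,2},\infty[$. For $u\in U$,

$$\langle Bu,u\rangle\le C\|Au\|^2+C\Theta^{-2}\langle Bu,u\rangle.$$

We fix $\Theta\ge1$ so large that the last term can be absorbed. Then (2.3) shows, for all $n$ in the block,

$$\|u\|_n^2\asymp\langle Bu,u\rangle\quad(u\in U),\qquad \|v\|_n\lesssim\bar t\,\|v\|\le2^\ell t_n\|v\|\quad(v\perp U). \tag{4.1}$$

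Let $B_U^{-1}$ be the inverse of $B$ on $U$, extended by zero on $U^\perp$. Applying $B_U^{-1}$ or $P_U$ takes one request.

Our search space is $W=U\oplus V$. The space $V\subset U^\perp$ starts as $\{0\}$ and is *enlarged* from time to time by a unit vector $v\perp W$. Besides an orthonormal basis of $V$ we store $w_1,\dots,w_m\in W$, $m=\dim V$, such that

$$\tfrac14\big(\|u\|_n^2+|c|^2\big)\le\Big\|u+\sum_ic_iw_i\Big\|_n^2\le4\big(\|u\|_n^2+|c|^2\big),\qquad u\in U,\ c\in\mathbb R^m. \tag{4.2}$$

For $g\in X$ let $h_W$ denote the $\langle\cdot,\cdot\rangle_n$-orthogonal projection of $H_n^{-1}g$ onto $W$.

**LEMMA 4.1.**

(a) *Under (4.2), $\mathrm O(\ell)$ operations produce a vector $\operatorname{Gal}(g)\in W$ with $\|\operatorname{Gal}(g)-h_W\|_n\le8^{-\ell}\|g\|_{n,*}$.*

(b) *Property (4.2) can be maintained with $\mathrm O(\ell)$ operations per enlargement and $\mathrm O(\dim V)$ operations per change of $n$.*

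*Proof.* (a) We use the additive subspace correction [16]

$$\mathcal Mg=B_U^{-1}g+\sum_i\langle g,w_i\rangle w_i.$$

By (4.2), $U$ and the $w_i$ span $W$. For $w\in W$, (4.1) and (4.2) give

$$\langle\mathcal MH_nw,w\rangle_n=\sup_{(u,c)\ne0}\frac{\langle w,u+\sum c_iw_i\rangle_n^2}{\langle Bu,u\rangle+|c|^2}\asymp\|w\|_n^2.$$

Since $\mathcal MH_n$ is self-adjoint for $\langle\cdot,\cdot\rangle_n$, there are constants $\vartheta>0$ and $q<1$ such that $I-\vartheta\mathcal MH_n$ has $n$-norm at most $q$ on $W$. Take $\mathrm O(\ell)$ steps of $h\mapsto h+\vartheta\mathcal M(g-H_nh)$ from $h=0$.

(b) Suppose the index has just changed from $n-1$ to $n$. By (2.3) the two norms are equivalent, so

$$\|w\|_n\le C\operatorname{dist}_n(w,U)\qquad\text{for all } w\in\operatorname{span}\{w_i\}.$$

The linear map $I-\vartheta B_U^{-1}H_n$ changes a vector only by an element of $U$. By the case $m=0$ of (a), it contracts the $n$-orthogonal projection onto $U$ by the factor $q$. Apply it $j$ times to every $w_i$, where $Cq^j\le1/2$. The cosine of the $n$-angle between $U$ and the new span is then at most $1/2$. After orthonormalizing the $w_i$ in $\langle\cdot,\cdot\rangle_n$, we have (4.2) with the constants $1/2$ and $3/2$. This takes $\mathrm O(m)$ operations.

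To enlarge by $v$, let $w_{m+1}$ be the $n$-normalization of $v-\operatorname{Gal}(H_nv)$. Before normalization this vector has $n$-norm at least $t_n$, because $v\perp W$. By (a) and (4.1), the $n$-orthogonal projection of $w_{m+1}$ onto $W$ has norm at most $8^{-\ell}\|v\|_n/t_n\lesssim4^{-\ell}$. So the constants in (4.2) change by factors $1\pm\mathrm O(4^{-\ell})$. There are at most $2^\ell$ enlargements, and therefore the constants stay within $[1/4,4]$. □

### 4.2. Solving the linear systems

We enlarge $W$ by residuals, as in generalized Krylov methods [9]. By (2.3) there is a constant $C_2$ such that

$$\|r\|_{n,*}\le3C_1\quad\Longrightarrow\quad\langle G_{t_n}^{-1}r,r\rangle\le C_2^2.$$

The inner iteration is given in Figure 4.1.

```
repeat  (i = 1, 2, ...)
    h_i := Gal(g);
    r_i := (I − P_W)(g − H_n h_i);
    if r_i ≠ 0 then enlarge V by v_i := r_i/‖r_i‖;
    call the pass "small" if ‖r_i‖ ≤ 2 C_2 t_n, and "large" otherwise;
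until  J_0 := ⌈(4 C_2/η)^2⌉ passes have been small;
h := mean of the h_i over the small passes;
```

FIG. 4.1. *The inner iteration. The space $V$ is kept until the block ends.*

**LEMMA 4.2.** *Let $\|g\|_{n,*}\le C_1$. On termination, $\|h-H_n^{-1}g\|_n\le\eta$. In every large pass,*

$$t_n^2\,\langle G_{t_n}^{-1}v_i,v_i\rangle\le1/4. \tag{4.3}$$

*Proof.* By (4.1), $\|(I-P_W)f\|_n\lesssim2^\ell t_n\|f\|\le2^\ell\|f\|_n$. Hence $\|P_Wf\|_n\lesssim2^\ell\|f\|_n$. Since

$$\langle P_W(g-H_nh_i),f\rangle=\langle h_W-h_i,P_Wf\rangle_n,$$

Lemma 4.1 gives

$$\|g-H_nh_i-r_i\|_{n,*}\le C4^{-\ell}\le\eta/2. \tag{4.4}$$

Also $\|g-H_nh_i\|_{n,*}=\|H_n^{-1}g-h_i\|_n\le2C_1$. Thus $\|r_i\|_{n,*}\le3C_1$, which proves (4.3).

The $r_i$ are mutually orthogonal. Their mean $\bar r$ over the small passes therefore satisfies

$$\|\bar r\|_{n,*}\le\|\bar r\|/t_n\le2C_2/\sqrt{J_0}\le\eta/2.$$

Averaging (4.4) completes the proof. □

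### 4.3. Bounding the number of calls

Although $V$ is discarded after each block, every singular value of $A$ accounts for only a bounded number of large passes in the whole run.

**LEMMA 4.3.** *The total number of large passes in all blocks is $\mathrm O(L^p)$.*

*Proof.* Let $\sigma_j$ be the positive singular values of $A$ and $u_j\in X$ the corresponding singular vectors. Consider one block, and let $\underline t$ be its smallest $t_n$.

On the orthogonal complement of $\{u_j:\sigma_j>t_n\}$ we have $t_n^2G_{t_n}^{-1}\ge1/2$. So (4.3) implies

$$\sum_{\sigma_j>\underline t}\langle v_i,u_j\rangle^2\ge1/2.$$

All vectors $v_i$ of the block are orthonormal and lie in $U^\perp$. Further, $\|A(I-P_U)\|\lesssim\bar t$ by (2.3) and (4.1), whence $\|(I-P_U)u_j\|\lesssim\bar t/\sigma_j$. By Bessel's inequality the block has at most

$$2\sum_{\sigma_j>\underline t}\min\{1,\ C\bar t^{\,2}/\sigma_j^2\}$$

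large passes.

Now fix $j$ and sum over the blocks. At most one block has $\underline t<\sigma_j\le\bar t$. Those with $\bar t<\sigma_j$ contribute a geometric series with bounded sum. Only indices with $\sigma_j>\delta$ occur, and by (1.5) there are at most $(L/a)^p$ of them. □

**THEOREM 4.4.** *For every problem (1.1) with $F\in\mathcal F$, the algorithm of Figures 2.1 and 4.1 returns a point $x_N$ satisfying (1.2) after $\mathrm O(L^{p+1/2})$ calls.*

*Proof.* Lemmas 2.2, 4.1, and 4.2 apply by induction along the run. There are $\mathrm O(L)$ small and $\mathrm O(L^p)$ large passes, and each takes $\mathrm O(\ell)$ operations. The changes of $n$ within a block take $\mathrm O(\ell\dim V)$ operations, where $\dim V$ is at most the number of passes in that block. So there are $\mathrm O(\ell L^p)$ operations. This is less than $2^\ell$ for small $\delta$, so the run is not aborted.

By Lemma 3.1, answering the requests takes $\mathrm O(1)$ calls per request and $\mathrm O(L^p)$ calls per block. The total is $\mathrm O\big((\ell+L/\ell)L^p\big)$. □

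One more linear solve gives a convergent regularization. Let $B$ be a surrogate at $x_N$ and set

$$\hat x=(B+\delta I)^{-1}A_N^*d,\qquad d=y^\delta-F(x_N)+A_Nx_N.$$

This takes $\mathrm O(L^p)$ calls. For $\kappa>0$ consider the logarithmic source condition

$$x^+=\varphi_\kappa(|A|)\,\xi,\qquad\|\xi\|\le\tfrac12, \tag{4.5}$$

where $|A|=(A^*A)^{1/2}$, $\varphi_\kappa(\sigma)=(1+\log(1/\sigma))^{-\kappa}$, and $\varphi_\kappa(0)=0$.

**COROLLARY 4.5.** *Let $F\in\mathcal F$. If $x^+$ is orthogonal to the null space of $A$, then $\hat x\to x^+$ as $\delta\to0$. Under (4.5), $\|\hat x-x^+\|\lesssim L^{-\kappa}$.*

*Proof.* Put $H=A_N^*A_N+\delta I$. Lemma 2.1 gives $H\asymp A^*A+\delta I$, and (1.4) gives $\|d-A_Nx^+\|\lesssim\delta$. Replacing $B+\delta I$ by $H$ changes $\hat x$ by $\mathrm O(\delta)$. Since $\|H^{-1}A_N^*\|\le\delta^{-1/2}$,

$$\|\hat x-x^+\|\lesssim\|\delta H^{-1}x^+\|+\sqrt\delta\lesssim\big\langle\delta(A^*A+\delta I)^{-1}x^+,x^+\big\rangle^{1/2}+\sqrt\delta.$$

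The first claim follows by dominated convergence. For the second, split the spectrum of $|A|$ at $\delta^{1/4}$. □

## 5. A lower bound for all deterministic algorithms

The proof of Theorem 3.2 hides one chain of vectors, whose length is limited by (1.5) to about $L^p$. We now hide about $\sqrt L$ chains of that length and place almost all their vectors in one common space of dimension about $L^p$. A chain becomes visible only when the preceding one has been traversed. The difficulty is to switch between chains without violating (1.4).

### 5.1. The operators

In this section let

$$\ell=\lfloor\epsilon\sqrt L\rfloor,\quad m=\lfloor\epsilon L^{p-1/2}\rfloor,\quad M=m\ell,\quad\theta=\frac{\omega}{200},\quad s_i=\theta^{2\ell i},\quad\alpha=\frac{(1+L)^{-\kappa}}{4\sqrt{\ell(m+1)}}.$$

We fix $\epsilon>0$ so small that, for small $\delta$,

$$s_{\ell+1}\ge\delta^{1/8},\qquad\exp\big(-a(9M)^{1/p}\big)\ge\delta^{1/8},\qquad8(m+1)\theta^\ell<\alpha. \tag{5.1}$$

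Identify $X=Y=X_0\oplus X_1\oplus\dots\oplus X_\ell$, where $\dim X_0=7M$ and the other summands are infinite-dimensional. Put $P=P_{X_0}$.

For $1\le i\le\ell$, the $i$th *chain* is an orthonormal system $e_0^i,\dots,e_M^i$ with

$$e_t^i\in X_i\ \text{ if $\ell$ divides $t$},\qquad e_t^i\in X_0\ \text{ otherwise}.$$

Different chains need not be orthogonal to each other. Let $S_i=\sum_{t<M}\langle\cdot,e_t^i\rangle e_{t+1}^i$ be the shift along the chain. Let $D_i$ be the orthogonal projection onto the span of $e_0^i,e_\ell^i,\dots,e_M^i$, and let $\zeta_i$ be the sum of these $m+1$ vectors. Define

$$K_i=s_i(I-\theta S_iP)^{-1}(\theta^\ell I-\theta S_i)D_i,\qquad b_i=\alpha s_i\theta^\ell e_0^i.$$

Then $\|K_i\|\le3\theta s_i$ and $\|b_i\|\le\theta s_i$. The Neumann series gives $K_ie_M^i=s_i\theta^\ell e_M^i$ and

$$K_ie_t^i=s_i\Big(\theta^\ell e_t^i-\sum_{j=1}^\ell\theta^je_{t+j}^i\Big),\qquad t=0,\ell,\dots,M-\ell. \tag{5.2}$$

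Consequently,

$$\alpha(I-P)K_i\zeta_i=b_i,\qquad K_i^*\zeta_i=s_i\theta^\ell e_M^i. \tag{5.3}$$

Choose a smooth nonincreasing function $\chi$ with $\chi=1$ on $]-\infty,1]$, $\chi=0$ on $[2,\infty[$, and $|\chi'|\le2$. Set

$$\chi_i(\tau)=\chi\Big(\frac\tau{s_i}\Big),\qquad\psi_i(\tau)=\chi\Big(\frac\tau{2s_i}\Big)-\chi\Big(\frac\tau{2s_{i+1}}\Big),\qquad Z(\tau)=I-\theta\sum_{i=1}^\ell\psi_i(\tau)S_iP,$$

and

$$f(\tau,x)=Z(\tau)\Big(Px+\sum_{i=1}^\ell\chi_i(\tau)(K_ix-b_i)\Big).$$

The switching parameter $\tau$ will be the norm of the function value itself: we define $F_0(x)$ as the solution $y$ of

$$y=f(\|y\|,x). \tag{5.4}$$

**LEMMA 5.1.** *For every choice of the chains, (5.4) has a unique solution for each $x\in\mathcal B$. The map $F=\sqrt\delta\,F_0$ belongs to $\mathcal F$, is infinitely differentiable, and satisfies $\|F''\|\le1$. It vanishes at*

$$x^+=\alpha\sum_{i=1}^\ell(\zeta_i-PK_i\zeta_i),$$

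*and this point satisfies $\|x^+\|\le1/2$ and (4.5).*

*Proof.* See Appendix B. □

### 5.2. One call reveals one vector

Fix $i$. The affine map $\Lambda(x)=Px+\sum_{j<i}(K_jx-b_j)$ depends only on the earlier chains. Denote its linear part by $\Lambda'$ and put $S_0=0$. With a call $(x,h,g)$ we associate the six vectors

$$x,\quad h,\quad g,\quad\Lambda(x),\quad\Lambda'h,\quad S_{i-1}P\Lambda(x). \tag{5.5}$$

**LEMMA 5.2.**

(a) *If $x\in\mathcal B$ and $x\perp e_M^i$, then $\|F_0(x)\|>4s_{i+1}$.*

(b) *Fix a call, the chains $1,\dots,i-1$, and the vectors $e_0^i,\dots,e_t^i$, where $1\le t\le M$. The answer to the call is the same for all completions of the chains in which $e_t^i,\dots,e_M^i$ are orthogonal to the vectors (5.5).*

*Proof.* Write $y=F_0(x)$ and omit the superscript $i$.

(a) Suppose $\tau=\|y\|\le4s_{i+1}$. Then $\chi_i(\tau)=1$, and (5.3) gives

$$\langle Z(\tau)^{-1}y,\zeta_i\rangle=s_i\theta^\ell\big(\langle x,e_M\rangle-\alpha\big)=-\alpha s_i\theta^\ell.$$

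Since $\|Z(\tau)^{-1}\|\le2$, we obtain $\alpha\le8\theta^\ell\sqrt{m+1}$, contradicting (5.1).

(b) Call a quantity *determined* if it is the same for all these completions. Let $f^<$ be defined like $f$, with both sums restricted to indices less than $i$.

For $\tau>4s_{i+1}$ the functions $\chi_j,\psi_j$ with $j>i$ vanish, and $\chi_i(\tau)\ne0$ implies $Z(\tau)=I-\theta S_iP$. Further, $\psi_i(\tau)\ne0$ implies $\chi_j(\tau)=1$ for $j<i$. Hence, for $\tau>4s_{i+1}$,

$$f(\tau,x)=f^<(\tau,x)-\theta\psi_i(\tau)S_iP\Lambda(x)+\chi_i(\tau)\big(s_i(\theta^\ell I-\theta S_i)D_ix-b_i\big). \tag{5.6}$$

Each $Pe_r$ equals $e_r$ or $0$. By the assumed orthogonality, the last two terms of (5.6) are therefore determined linear combinations of $e_0,\dots,e_t$. The same holds for their $x$-derivatives in the direction $h$. Thus $f(\tau,x)$, $f_\tau(\tau,x)$, and $f_x(\tau)h$ are determined for all $\tau>4s_{i+1}$. By (a) and the uniqueness in (5.4), $y$ is determined.

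Now let $\tau=\|y\|$ and $\hat y=y/\tau$. The bounds (B.1) of Appendix B give $\|f_\tau(\tau,x)\|\le32\theta<1$. Differentiating (5.4) yields

$$F_0'(x)=\Big(I+\frac{\langle\hat y,\cdot\rangle f_\tau}{1-\langle\hat y,f_\tau\rangle}\Big)f_x.$$

So $F_0'(x)h$ is determined, and $F_0'(x)^*g=f_x^*\tilde g$ with a determined vector $\tilde g\in g+\mathbb Ry$.

If $\tau\ge4s_i$, then $f_x=f^<_x$ and we are done. Otherwise

$$f^<(\tau,x)=\Lambda(x)-\theta\psi_{i-1}(\tau)S_{i-1}P\Lambda(x),$$

where the last term is absent for $i=1$. By (5.5) and (5.6), $y$ and hence $\tilde g$ are orthogonal to $e_{t+1},\dots,e_M$. Therefore $S_i^*\tilde g$, $D_i\tilde g$, and $D_iS_i^*\tilde g$ are determined. By (5.6), so is $f_x^*\tilde g$. □

### 5.3. The lower bound

**THEOREM 5.3.** *Let $\kappa>0$. There is a $c>0$ such that the following holds for all small $\delta$. For every deterministic algorithm making at most $cL^{p+1/2}$ calls there is a problem (1.1) with $F\in\mathcal F$ on which its output $\hat x$ is not a point of $\mathcal B$ satisfying (1.2), and*

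$$\|\hat x-x^+\|\ge\tfrac16(1+L)^{-\kappa}.$$

*The problem can be chosen with exact data, with $x^+$ satisfying (4.5), and with $F$ infinitely differentiable and $\|F''\|\le1$.*

*Proof.* Take $y^\delta=0$ and $F$ as in Lemma 5.1. Since $\ell M\asymp L^{p+1/2}$, we can choose $c$ so that at most $\lfloor\ell/2\rfloor M$ calls are made.

Divide the calls into consecutive groups of $M$. We construct the $i$th chain during the $i$th group, starting with any unit vector $e_0^i\in X_i$. When the $t$th call of the group arrives, choose $e_t^i$ in its prescribed space, orthogonal to $e_0^i,\dots,e_{t-1}^i$ and to the vectors (5.5) of the first $t$ calls of the group. In $X_0$ this imposes at most $7t<7M$ linear conditions, so the choice is possible. By Lemma 5.2(b), the answer to the call is now fixed.

When the algorithm stops, complete any unfinished chain subject to the orthogonality conditions already imposed. Choose all remaining chains orthogonal to $\hat x$. The resulting $F$ reproduces every answer.

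If $\hat x\in\mathcal B$, Lemma 5.2(a) with $i=\ell$ gives $\|F(\hat x)\|>4\delta^{5/8}>R\delta$. Finally, $D_i\hat x=0$ and $D_ix^+=\alpha\zeta_i$ for all $i>\lfloor\ell/2\rfloor$. Hence

$$\|\hat x-x^+\|^2\ge\alpha^2(m+1)\ell/2=(1+L)^{-2\kappa}/32.\qquad\square$$

Theorems 4.4 and 5.3 show that the least cost of (1.2) on $\mathcal F$ is $\asymp L^{p+1/2}$. They also determine the cost of a prescribed error.

**COROLLARY 5.4.** *Consider problems with $F\in\mathcal F$ satisfying (4.5). There is a constant $C$ such that, for small $\varepsilon$ and all noise levels $0\le\delta\le\exp(-C\varepsilon^{-1/\kappa})$, the least cost of a deterministic algorithm guaranteeing $\|\hat x-x^+\|\le\varepsilon$ is $\asymp\varepsilon^{-(p+1/2)/\kappa}$.*

*Proof.* For the upper bound, apply Theorem 4.4 and Corollary 4.5 with the noise bound $\exp(-C\varepsilon^{-1/\kappa})$. For the lower bound, apply Theorem 5.3 with $1+L=(7\varepsilon)^{-1/\kappa}$. Its problems have exact data and are therefore admissible at every noise level. □

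## 6. The cost of cg-`REGINN`

A *tolerance rule* selects $\mu_n\in\,]0,1]$ deterministically from the history of the run. The adaptive scheme [15, (6.3)] is an example. Let $r_n$ be the number of cg-steps in the $n$th Newton step.

**THEOREM 6.1.** *For every tolerance rule, the cost of cg-`REGINN` on $\mathcal F$ is $\gtrsim L^{p+1}$. For a constant tolerance $\mu\in\,]0,1[$ this holds already on the linear operators in $\mathcal F$, with constants depending also on $\mu$.*

*Proof.* Let $k+1=\lfloor(L/4a)^p\rfloor$. We construct maps on $\mathbb R^{k+1}$ whose derivatives have norm at most $2$. After multiplication by $\sqrt\delta$ and embedding into $X$ and $Y$, they satisfy (1.5). This scaling does not change the cg-iterates, so we work with the unscaled maps and the stopping threshold $R\sqrt\delta$.

*Arbitrary rules.* Let $\lambda_1,\dots,\lambda_k$ be the Chebyshev nodes of $[0,1]$ and let $\lambda_0=k^{-4}$, which is smaller than all of them. Put

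$$D=\operatorname{diag}(\sqrt{\lambda_0},\dots,\sqrt{\lambda_k}),\qquad x^+=(\tfrac12,0,\dots,0),\qquad y^\delta=0,\qquad\gamma=\omega/30.$$

At the iterate $x_n$ let $b_n=D(x^+-x_n)$. Let $u_n$ have zeroth entry $0$ and all other entries $\pm k^{-1/2}$, with the signs of the entries of $b_n$. Define

$$\tilde b_n=\nu_n\big(b_n+\gamma\|b_n\|u_n\big),$$

where $\nu_n>0$ makes $\|\tilde b_n\|=\|b_n\|$. Then $(1+\gamma)^{-1}\le\nu_n\le(1+\gamma^2)^{-1/2}$. The plane rotation $O_n$ taking $\tilde b_n$ to $b_n$ satisfies $\|O_n-I\|\le2\gamma$.

We prescribe $F(x_n)=-b_n$ and $F'(x_n)=O_nD$. The inner iteration is then the cg-method for $Ds=\tilde b_n$. If $\pi_n$ is its final residual polynomial, the zeroth entry $\beta_n$ of $b_n$ satisfies

$$\beta_{n+1}=\big(1-\nu_n(1-\pi_n(\lambda_0))\big)\beta_n,\qquad\beta_0=k^{-2}/2.$$

The zeros of $\pi_n$ are at least $\lambda_0$, so $0\le\pi_n(\lambda_0)<1$. Hence $c\beta_n\le\beta_{n+1}<\beta_n$ with a constant $c>0$.

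Suppose $r_n<k$. The entries $1,\dots,k$ of $\tilde b_n$ have modulus at least $\gamma\|b_n\|/(2\sqrt k)$, and the cg-residual has norm at most $\|b_n\|$. Therefore

$$\frac1k\sum_{j=1}^k\pi_n(\lambda_j)^2\le4/\gamma^2.$$

Gauss–Chebyshev quadrature is exact for $\pi_n^2$. Expanding $\pi_n$ in Chebyshev polynomials thus gives $\max_{[0,1]}|\pi_n|\le2\sqrt{2k}/\gamma$. By Markov's inequality,

$$1-\pi_n(\lambda_0)\le2k^2\lambda_0\max_{[0,1]}|\pi_n|\le1/k$$

for large $k$. So $\beta_{n+1}\ge\exp(-Cr_n/k)\,\beta_n$ whether or not $r_n<k$. Termination requires $\beta_n\le R\sqrt\delta$ and hence $\sum r_n\gtrsim kL$.

It remains to realize the prescribed values by one operator. Follow the run until this lower bound is reached or an iterate leaves $\mathcal B$. This produces finitely many distinct vectors $b_n$. With $\chi$ from section 5, let

$$\Phi(y)=y+\sum_n\chi\big(\|y+b_n\|/\varrho\big)(O_n-I)(y+b_n),\qquad F(x)=\Phi\big(D(x-x^+)\big),$$

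where $\varrho$ is so small that the cutoffs have disjoint supports. Then $F$ has the prescribed values and derivatives. Since $\|\Phi'-I\|\le10\gamma$, it satisfies (1.4) with constant $20\gamma/(1-10\gamma)\le\omega$.

*Constant tolerance.* Now let $\lambda_0,\dots,\lambda_k$ be the extremal points of the $k$th Chebyshev polynomial $T_k$ transplanted to an interval $[\lambda_0,1]$, and let $l_j$ be their Lagrange polynomials. Take $F=D$ and choose $x^+$ of norm $1/2$ so that the squared entries of $y^\delta=Dx^+$ are proportional to $|l_j(0)|$.

By the Cauchy–Schwarz inequality, the $k$th residual polynomial has the values $\rho\operatorname{sign}l_j(0)$ at the $\lambda_j$, where

$$1/\rho=\sum_j|l_j(0)|=T_k\Big(\frac{1+\lambda_0}{1-\lambda_0}\Big).$$

This minimizer is unique and alternates in sign, so lower degrees give a strictly larger residual. By continuity we can choose $\lambda_0\asymp k^{-2}$ such that $\mu/2\le\rho<\mu$ while the relative residual after $k-1$ steps exceeds $\mu$.

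One Newton step then takes $k$ inner steps and multiplies the modulus of every entry of the residual by $\rho$. The same happens in all later Newton steps. As $\|y^\delta\|\gtrsim1/k$, there are $\gtrsim L$ of them. □

## 7. Concluding remarks

For exponentially ill-posed problems, replacing the factorization (1.3) by the tangential cone condition raises the deterministic complexity by a factor of exactly the order $\sqrt{\log(1/\delta)}$. In the worst case cg-`REGINN` loses at least this factor once more, and no tolerance rule repairs the loss. Keeping search directions between Newton steps does repair it.

These are worst-case statements in exact arithmetic. The hard operators depend on $\delta$ and on the algorithm, and storage and vector operations are not counted. The method of section 4 was designed to attain the optimal order; we have neither optimized its constants nor tested it numerically.

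We do not know whether randomization lowers the exponent $p+1/2$. Nor do we know the exponent when $F\in\mathcal F$ also satisfies Hanke's condition [4], in which $\omega$ in (1.4) is replaced by $C\|v-w\|$. Our results place it between $p$ and $p+1/2$.

## Appendix A. Proof of Lemma 3.1

Put $\beta=\delta^4/2$. We maintain orthonormal bases of nested spaces $\{0\}=E_0\subset E_1\subset\cdots$. Let $(f,\varphi)$ be the $i$th request. If $f\in E_{i-1}$, set $E_i=E_{i-1}$. Otherwise append the normalized component of $f$ orthogonal to $E_{i-1}$, and repeat the following step. Apply $T^*T$ to the last basis vector and orthogonalize the result against the whole basis. If the remainder has norm greater than $\beta$, normalize and append it. If not, stop and let $E_i$ be the span of the basis.

Suppose that, over all requests so far, this step has appended $q_1',\dots,q_\nu'$, generated from the basis vectors $q_1,\dots,q_\nu$. Both families are orthonormal. The matrix $(\langle T^*Tq_j,q_k'\rangle)$ is triangular with diagonal entries greater than $\beta$, and its singular values are at most those of $T^*T$. Thus

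$$\beta^\nu\le\prod_{j=1}^\nu\sigma_j(T)^2\le\exp\big(-a\nu^{1+1/p}\big).$$

Hence $\nu\lesssim L^p$, and the procedure makes $\mathrm O(J+L^p)$ calls.

Let $\Pi_i=P_{E_i}-P_{E_{i-1}}$ for $i\le J$, let $\Pi_{J+1}=I-P_{E_J}$, and set

$$B=\sum_{i=1}^{J+1}\Pi_iT^*T\,\Pi_i\ \ge0.$$

By construction $\|(I-P_{E_i})T^*T\,\Pi_i\|\le\beta$ for $i\le J$. The difference $T^*T-B$ is the sum of these $J$ operators and their adjoints, so its norm is at most $2J\beta\le\delta^3$.

The space $E_i$ contains $f$ and is invariant under $B$. The restriction of $B$ to $E_i$ is known once the $i$th request has been processed. So $\varphi(B)f$ can be returned at that time. □

## Appendix B. Proof of Lemma 5.1

We have $\psi_i\ge0$ and $\sum\psi_i\le1$. At any $\tau$, at most one $\chi_i'$ and at most two $\psi_i'$ are nonzero, and $\tau|\psi_i'(\tau)|\le4$. Hence, for $x\in\mathcal B$,

$$\|Z^{\pm1}\|\le2,\quad\|I-Z^{-1}\|\le2\theta,\quad\tau\|Z'(\tau)\|\le8\theta,\quad\Big\|\sum_i\chi_i'(\tau)(K_ix-b_i)\Big\|\le8\theta. \tag{B.1}$$

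*Existence and smoothness.* Put $K(\tau)=P+\sum\chi_i(\tau)K_i$. Equation (5.4) is equivalent to

$$y=\Psi(y,x):=\big(I-Z(\|y\|)^{-1}\big)y+K(\|y\|)x-\sum_i\chi_i(\|y\|)b_i.$$

All cutoffs are constant near $\tau=0$, so $\Psi$ is smooth. By (B.1),

$$\|\Psi_y\|\le2\theta+32\theta+8\theta\le\omega/4.$$

The contraction principle and the implicit function theorem give a unique smooth solution $F_0$, with

$$F_0'(x)=(I-\Psi_y)^{-1}K(\|F_0(x)\|). \tag{B.2}$$

In particular, $\|F_0'\|\le2$. The second derivatives of $\Psi$ are $\mathrm O(1/s_{\ell+1})$. Thus $\|F''\|\lesssim\sqrt\delta/s_{\ell+1}\le\delta^{3/8}$, and $\|F''\|\le1$ for small $\delta$.

*The cone condition.* Let $\Delta=F_0(v)-F_0(w)$. Since $\Psi$ is affine in $x$,

$$\Delta=K(\|F_0(w)\|)(v-w)+E,\qquad E=\Psi(F_0(v),v)-\Psi(F_0(w),v),$$

and $\|E\|\le\omega\|\Delta\|/4$. With $\Psi_y$ evaluated at $(F_0(w),w)$, formula (B.2) gives

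$$(I-\Psi_y)\big(\Delta-F_0'(w)(v-w)\big)=E-\Psi_y\Delta.$$

So (1.4) holds with constant $(\omega/2)/(1-\omega/4)\le\omega$.

*Singular values.* Every $K(\tau)$ maps into $\widetilde X=X_0\oplus D_1X\oplus\dots\oplus D_\ell X$, whose dimension is $7M+\ell(m+1)\le9M$. So $F'(x)$ has rank at most $9M$ and norm at most $2\sqrt\delta$. Now (5.1) implies (1.5).

*The solution.* By (5.3), $K(0)x^+=\sum b_i$, that is, $F_0(x^+)=0$. Moreover,

$$\|x^+\|\le2\alpha\sqrt{\ell(m+1)}=\tfrac12(1+L)^{-\kappa}.$$

The operator $F_0'(x^+)=K(0)$ vanishes on $\widetilde X^\perp$. On $\widetilde X$ it is block triangular, with off-diagonal part of norm at most $1$. By (5.2), its diagonal blocks are the identity on $X_0$ and, on $D_iX$, the operator $s_i\theta^\ell(I-\Sigma)$, where $\Sigma$ is the shift in dimension $m+1$. The inverses of these blocks have norm at most $(m+1)/(s_\ell\theta^\ell)\le1/s_{\ell+1}$.

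Hence $|A|\ge\sqrt\delta\,s_{\ell+1}/3\ge\delta$ on $\widetilde X$. Since $x^+\in\widetilde X$, we can write $x^+=\varphi_\kappa(|A|)\xi$ with $\|\xi\|\le(1+L)^\kappa\|x^+\|\le1/2$. □
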